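# Exact Bayes risks and optimal screening for sparse covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine to leading order how much a Gaussian sample reveals about a sparse covariance matrix. For every prior on well-conditioned $p\times p$ matrices with $s$ nonzero entries, and for every sample size, the mutual information equals a rate–distortion functional of the prior up to $O(s\sqrt{\log p})$. This error is negligible at the minimax scale $s\log p$. Away from phase transitions, the formula gives the exact Bayes risk and shows that the posterior mean is asymptotically the true matrix with some entries deleted. We identify the deleted entries in two settings. For each fixed matrix of bounded degree, the best possible risk is governed by the multivariate mutual information of groups of variables. A block version of correlation screening attains this risk on a broad class of graphs, while pairwise screening can need arbitrarily many times more observations. For spike and slab priors with growing degree, we obtain an explicit risk formula and a sharp all-or-nothing threshold.

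## 1 Introduction

Let the data $\mathbf X_n=(X_1,\dots,X_n)$ follow the model
$$X_i\mid\Sigma\ \overset{iid}{\sim}\ N_p(0,\Sigma),\qquad i=1,\dots,n. \tag{1}$$
Most off-diagonal entries of $\Sigma$ are zero, and $p$ may be much larger than $n$. We ask which nonzero entries can be learned from the data, and what the resulting risk is.

Frequentist work on this model has concentrated on rates. Entrywise thresholding was studied by Bickel and Levina (2008) and Cai and Liu (2011), and its minimax optimality under the spectral norm by Cai and Zhou (2012).

Among Bayesian methods, Wang (2015) used spike and slab priors, and Lee, Jo and Lee (2022) used beta-mixture priors. Lee, Jo, Lee and Lee (2022) made the latter scalable by first discarding all pairs with a small sample correlation. With $s_0$ nonzero off-diagonal entries, they proved contraction at the squared Frobenius rate $(p+s_0)\log p/n$, assuming a beta-min condition and $(p+s_0)\log p=o(n)$. Such rates describe the worst case up to constants. They do not say whether correlation screening discards entries that the full likelihood would have found.

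Sharp answers are known for particular structures. These include sparse regression (Reeves et al., 2019), which is a covariance model with one hub, and hidden matchings (Dai et al., 2019). More general results exist when the coordinates of the signal are observed through independent noise (Niles-Weed and Zadik, 2020; Mossel et al., 2023; Hou and Liu, 2026). In particular, Lee, Pernice, Rajaraman and Zadik (2025) characterized the Bayes risk for a broad class of subgraphs planted in a random graph. In model (1) the entries interact through the determinant and the inverse of $\Sigma$. To our knowledge, no general sharp result has been available.

This paper gives such a result and works out its consequences for screening.

- For **every** sparse prior and every $(n,p)$, the mutual information is given by a compression problem that involves no data (Theorem 4.1). Its solution determines the Bayes risk and the posterior mean (Theorem 4.2).
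- For every fixed matrix of bounded degree, we find the smallest risk of any permutation equivariant estimator at the critical sample size $n\asymp\log p$ (Theorem 4.3). A new screening rule attains it adaptively for hubs, cliques, banded matrices, trees and planar graphs (Theorem 4.4).
- For spike and slab priors, the posterior mean hard-thresholds the *true* matrix. Whenever it recovers anything, its threshold is strictly below the reach of correlation screening (Theorem 4.5).

Section 2 defines the screening rule, and Section 3 the compression problem. The theorems are stated in Section 4 and illustrated in Section 5. Section 6 is a discussion, and the proofs are in the Appendix.

## 2 Screening via Sample Correlation Determinants

### 2.1 Screening procedure

Let $\Sigma_B$ be the principal submatrix on $B\subseteq\{1,\dots,p\}$. For $|B|\ge2$ and partitions $\mathcal Q$ of $B$, define
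$$T_\Sigma(\mathcal Q)=\frac12\log\frac{\prod_{A\in\mathcal Q}\det\Sigma_A}{\det\Sigma_B},\qquad M_\Sigma(B)=\min_{|\mathcal Q|\ge2}\frac{T_\Sigma(\mathcal Q)}{|\mathcal Q|-1}.$$
Here $T_\Sigma(\mathcal Q)$ is the Kullback–Leibler divergence of the joint law from the product of its marginals on the parts. The quantity $M_\Sigma(B)$ is the multivariate mutual information of Chan et al. (2015), which originates in the secrecy capacity of Csiszár and Narayan (2004). It has been used for clustering by Chan et al. (2016) and Raman and Varshney (2018).

Let $\mathbf S=n^{-1}\sum_iX_iX_i^T$, and let $\hat R=(\hat\rho_{jk})$ be the corresponding correlation matrix. For $m\ge2$ and $\lambda>0$, *block screening* retains the pairs in
$$S_{m,\lambda}(\hat R)=\big\{(j,k): j,k\in B\text{ for some } B\text{ with } |B|\le m,\ M_{\hat R}(B)>\lambda\big\}. \tag{2}$$
The estimator $\tilde\Sigma_{m,\lambda}$ equals $\mathbf S$ on the diagonal and on the retained pairs, and is zero elsewhere. For fixed $m$ it costs $O(np^2+p^m)$ operations. Projecting it onto the positive semidefinite cone can only reduce its Frobenius loss.

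### 2.2 Bayesian viewpoint

Since $M_{\hat R}(\{j,k\})=-\frac12\log(1-\hat\rho_{jk}^2)$, the case $m=2$ is correlation screening. Lee, Jo, Lee and Lee (2022) interpret that rule as a pairwise Bayes factor test.

The general rule has a similar motivation. The statistic $nT_{\hat R}(\mathcal Q)$ is the log likelihood ratio against independence of the parts. In a sparse graph, the prior odds that $|\mathcal Q|$ given groups belong together are about $p^{-(|\mathcal Q|-1)}$. With $\lambda=\log p/n$, rule (2) keeps a group when the evidence overcomes these odds for every way of splitting it.

## 3 Sparse Covariance Matrix Estimation as Compression

### 3.1 Priors and risks

There are $N=p(p+1)/2$ positions $(j,k)$ with $j\le k$. Let $S(\Sigma)$ be the set of positions at which $\Sigma$ differs from $I_p$. For $J\subseteq S(\Sigma)$, the screened matrix $\Sigma^J$ agrees with $\Sigma$ on $J$ and with $I_p$ elsewhere. For $0<\epsilon<1$ and $1\le s\le N$, put
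$$\mathcal U(\epsilon)=\{\Sigma:\epsilon\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le\epsilon^{-1}\},$$
$$\mathcal U(s,\epsilon)=\{\Sigma\in\mathcal U(\epsilon):|S(\Sigma)|\le s\},\qquad L=\log(eN/s).$$
Taking $s=p+s_0$ allows unknown variances. Constants $C,c>0$ depend only on $\epsilon$ and on quantities held fixed in the statement at hand.

Let $\Sigma$ have any prior on $\mathcal U(s,\epsilon)$, and let $\hat\Sigma_n=\mathbb E(\Sigma\mid\mathbf X_n)$. We write $H$ for entropy, $I(\cdot\,;\cdot)$ for mutual information, and
$$K(\Sigma,\Gamma)=\mathrm{KL}\big(N_p(0,\Sigma)\,\|\,N_p(0,\Gamma)\big),\qquad \mathcal I_n=I(\Sigma;\mathbf X_n),\qquad \kappa_n=\mathbb EK(\Sigma,\hat\Sigma_n).$$
On $\mathcal U(\epsilon)$,
$$c\|\Sigma-\Gamma\|_F^2\le K(\Sigma,\Gamma)\le C\|\Sigma-\Gamma\|_F^2,\qquad |K(\Sigma,\Gamma)-K(\Sigma,\Gamma')|\le C\sqrt p\,\|\Gamma-\Gamma'\|_F. \tag{3}$$
Moreover, $K$ is the Bregman divergence of $-\frac12\log\det$. Hence, if $\Gamma$ is $\mathcal F$-measurable and $\bar\Sigma=\mathbb E(\Sigma\mid\mathcal F)$, then
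$$\mathbb EK(\Sigma,\Gamma)=\mathbb EK(\Sigma,\bar\Sigma)+\mathbb EK(\bar\Sigma,\Gamma). \tag{4}$$
In particular, $\kappa_n$ is the Bayes risk under the loss $K$, and it is nonincreasing in $n$.

### 3.2 Codes

A *code* is a random matrix $\Gamma\in\mathcal U(\epsilon)$ jointly distributed with $\Sigma$. For real $n>0$, define
$$\mathcal R(n)=\inf_\Gamma\big\{I(\Sigma;\Gamma)+n\,\mathbb EK(\Sigma,\Gamma)\big\}. \tag{5}$$
This concave, nondecreasing function depends only on the prior. It is a Bayesian version of the index of resolvability.

The bound $\mathcal I_n\le\mathcal R(n)$ is classical in several forms (Barron and Cover, 1991; Yang and Barron, 1999; Jeon and Van Roy, 2022), and is normally used to obtain rates. We show that sparsity makes it an equality to leading order.

## 4 Theoretical Results

### 4.1 Arbitrary sparse priors

**Theorem 4.1 (Information formula).** *For all $n,p,s$ and every prior on $\mathcal U(s,\epsilon)$,*
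$$\mathcal R(n)-Cs\sqrt L\ \le\ I(\Sigma;\mathbf X_n)\ \le\ \mathcal R(n),$$
*where $C$ depends only on $\epsilon$. More precisely, there are a code $\Gamma$ and a random set $J\subseteq S(\Sigma)$ such that $n\,\mathbb E\|\Gamma-\Sigma^J\|_F^2\le Cs$ and*
$$\mathcal I_n\ge\max\{I(\Sigma;\Gamma),H(J)\}+n\,\mathbb EK(\Sigma,\Gamma)-Cs\sqrt L. \tag{6}$$

The theorem assumes no independence, symmetry, degree bound or beta-min condition, and no relation between $n$ and $p$. Its second part says that a nearly optimal code can always be obtained by screening the true matrix.

To pass from information to risk, consider a sequence of problems indexed by $p$.

**(A1)** We have $n\to\infty$ and $L\to\infty$. For $x$ near $1$, $\{\mathcal R(xn)-\mathcal R(n)\}/(sL)$ converges to a function $f(x)$ that is differentiable at $1$.

Condition (A1) says that $n$ is not at a phase transition. A concave limit has at most countably many exceptional points. We call a code *asymptotically optimal* if it attains (5) up to $o(sL)$.

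**Theorem 4.2 (Exact Bayes risk).** *For every prior on $\mathcal U(s,\epsilon)$ and all integers $1\le h\le n/2$,*
$$\frac{\mathcal R(n+h)-\mathcal R(n)-Cs\sqrt L}{h}\le\kappa_n\le\frac{\mathcal R(n)-\mathcal R(n-h)+Cs\sqrt L}{h}. \tag{7}$$
*Under (A1), $\kappa_n=\{f'(1)+o(1)\}sL/n$. Moreover, every asymptotically optimal code $\Gamma$, drawn independently of the data given $\Sigma$, satisfies*
$$\mathbb E\|\hat\Sigma_n-\Gamma\|_F^2=o(sL/n). \tag{8}$$
*In particular, (8) holds with $\Sigma^J$ in place of $\Gamma$, for a random set $J\subseteq S(\Sigma)$ that is independent of the data given $\Sigma$.*

For $s=p+s_0\le p^{2-c}$, the scale $sL/n$ is the usual rate $(p+s_0)\log p/n$. Up to an error of smaller order, the posterior mean therefore copies some entries of the truth and omits the others. It remains to find which ones.

### 4.2 Screening properties

We now fix a true matrix $\Sigma_0=(\sigma_{0,jk})$ for each $p$.

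**(A2)** The matrix $\Sigma_0\in\mathcal U(\epsilon)$ has at most $d$ nonzero off-diagonal entries in each row, with $d$ fixed, and $n/\log p\to\beta\in(0,\infty)$.

This is the sample size at which correlations of constant magnitude become detectable. Call a set $B$ *$\lambda$-strong* if $M_{\Sigma_0}(B)>\lambda$, and put
$$b(\lambda)=\sum_{j\ne k}\sigma_{0,jk}^2\,1\{\text{no $\lambda$-strong set contains both $j$ and $k$}\}.$$
Define $b_m(\lambda)$ in the same way, using only sets of size at most $m$.

Let $R^*(\Sigma_0)$ be the infimum of $\mathbb E_0\|\tilde\Sigma-\Sigma_0\|_F^2$ over estimators that are equivariant under relabelling of the variables. These estimators may be tailored to $\Sigma_0$.

**Theorem 4.3 (Optimal risk at a given matrix).** *Under (A2), for any fixed $0<\lambda_-<1/\beta<\lambda_+$,*
$$b(\lambda_-)-o(p)\ \le\ R^*(\Sigma_0)\ \le\ b(\lambda_+)+o(p).$$

In this aggregate sense, an entry is learnable exactly when it lies in a group whose multivariate mutual information exceeds $\log p/n$. Its own correlation may be far too small to detect.

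Block screening attains this benchmark, without knowing $\Sigma_0$, under the following condition.

**(A3)** For every $\eta>0$ there is an $m$ such that, for all $p$, deleting at most $\eta p$ edges from the graph of $\Sigma_0$ leaves components of size at most $m$.

Condition (A3) is known as hyperfiniteness. With bounded degree, it holds for disjoint hubs and cliques, matrices that are banded in an unknown order, forests, lattices and planar graphs.

**Theorem 4.4 (Optimality of block screening).** *Under (A2), for fixed $m\ge2$ and $\lambda_+>\lambda>1/\beta$,*
$$\mathbb E_0\|\tilde\Sigma_{m,\lambda}-\Sigma_0\|_F^2\le b_m(\lambda_+)+o(p).$$
*If (A3) also holds, then for each $\delta>0$ and every sufficiently large fixed $m$, this risk is at most $b(\lambda_+)+\delta p+o(p)$.*

### 4.3 Spike and slab priors

Random graphs of growing degree satisfy neither (A2) nor (A3), but (5) can still be solved.

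**(A4)** We have $\Sigma=I_p+W$, where $W$ is symmetric with zero diagonal and $W_{jk}=\xi_{jk}w_{jk}/\sqrt d$ for $j<k$. The variables $\xi_{jk}\sim\mathrm{Bernoulli}(d/p)$ and $w_{jk}\sim\nu$ are all independent. The fixed law $\nu$ is symmetric, has bounded support and has variance $v\in(0,1/4)$. Finally,
$$d/\log p\to\infty,\qquad d/p\to0,\qquad n/\{2d\log(p/d)\}\to\beta\in(0,\infty).$$

Under (A4), the spectral distribution of $W$ tends to the semicircle law of variance $v$, and $\|W\|\to2\sqrt v$ in probability (Benaych-Georges et al., 2020). Thus $v<1/4$ is the whole well-conditioned range. As prior we take this law conditioned on $\mathcal U(pd,\epsilon)$, for a fixed $\epsilon<1-2\sqrt v$. The conditioning event has probability tending to one.

For $w\sim\nu$ and $0\le u<1/4$, put
$$v_\theta=\mathbb E[w^21\{|w|>\theta\}],\qquad \omega(u)=\frac2{1+\sqrt{1-4u}},\qquad \ell(u)=\log\omega(u)-\frac{\omega(u)-1}2.$$
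Let $W^{(\theta)}$ keep the entries of $W$ with $|w_{jk}|>\theta$.

**Theorem 4.5 (Spike and slab posterior).** *Under (A4),*
$$\frac{I(\Sigma;\mathbf X_n)}{pd\log(p/d)}\longrightarrow F(\beta)=\min_{\theta\ge0}\Big\{\tfrac12\nu(|w|>\theta)+\beta\,[\ell(v)-\ell(v_\theta)]\Big\}.$$
*There is a minimizer with $\theta_*=\beta^{-1/2}/\omega(v_{\theta_*})$. For all but countably many $\beta$, namely wherever $F$ is differentiable,*
$$p^{-1}\mathbb E\|\hat\Sigma_n-I_p-W^{(\theta_*)}\|_F^2\to0,\qquad p^{-1}\mathbb E\|\hat\Sigma_n-\Sigma\|_F^2\to v-v_{\theta_*}.$$

## 5 Examples

We compare these limits with correlation screening. If $\sigma_{jk}=0$, then $\hat\rho_{jk}^2\sim\mathrm{Beta}(\frac12,\frac{n-1}2)$. Hence
$$\log\mathbb P(|\hat\rho_{jk}|>r)\sim\tfrac n2\log(1-r^2) \tag{9}$$
when $nr^2\to\infty$ and $r$ stays away from $1$.

Under (A2), a rule that retains a positive fraction of the pairs with correlation $\rho$ needs $r\le|\rho|+o(1)$. By (9), it then retains $p^{1+c}$ null pairs in expectation, if $n$ is a constant factor below $2\log p/|\log(1-\rho^2)|$.

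**Cliques.** Let $\Sigma_0$ consist of $3\times3$ blocks with common correlation $-\rho$, where $0<\rho<1/2$. Each block has
$$M=-\tfrac14\log\{(1-2\rho)(1+\rho)^2\}.$$
Risk $o(p)$ is impossible below $n=\log p/M$, and block screening with $m=3$ achieves it above that point. Take $\rho=0.45$, the endpoint of the clique design of Lee, Jo, Lee and Lee (2022). The threshold is then about $2.57\log p$, against $8.84\log p$ for correlation screening. The ratio diverges as $\rho\uparrow1/2$.

**Hubs.** Let each block be a hub with correlation $\rho$ to $d$ mutually independent variables, where $d\rho^2<1$. By concavity of the logarithm, the minimizing partition consists of singletons, so $M=-\log(1-d\rho^2)/(2d)$. For $d\ge2$, the gain over correlation screening diverges as $d\rho^2\uparrow1$.

**Random.** Under (A4), formula (9) shows that the cutoff $r=\theta/\sqrt d$ retains $pd\,(p/d)^{1-\beta\theta^2+o(1)}$ null pairs in expectation. Correlation screening therefore separates signal from noise only down to $\theta=\beta^{-1/2}$. The posterior threshold $\theta_*$ is strictly smaller whenever $v_{\theta_*}>0$.

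If $w=\pm\sqrt v$, then $F(\beta)=\min\{1/2,\beta\ell(v)\}$. The normalized risk drops from $v$ to $0$ at
$$n=\frac{d\log(p/d)}{\ell(v)},\qquad \ell(v)=\frac v2+\frac{v^2}2+\cdots.$$
Between this value and $2d\log(p/d)/v$, the posterior recovers almost the whole graph. In the same range, a correlation cutoff that keeps a positive fraction of the edges keeps, in expectation, far more null pairs than edges.

## 6 Discussion

For well-conditioned sparse covariance matrices, the posterior mean is to leading order a screened copy of the truth, and the screening solves the compression problem (5). This supports screening as a principle. It also shows that the evidence should be assessed on groups of variables, since pairs alone can lose an unbounded factor in sample size.

Our constants depend on the eigenvalue bound, and the cost of block screening grows as $p^m$. For random graphs, Theorem 4.5 describes the exact posterior. We do not know whether its threshold can always be reached in polynomial time.

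## Appendix A. Proof of main results

Write $X=\mathbf X_n$ and $P_\Sigma=N_p(0,\Sigma)^{\otimes n}$, and let $|\cdot|$ denote the Euclidean norm of a vector.

### Proof of Theorem 4.1

For any code drawn independently of $X$ given $\Sigma$,
$$\mathcal I_n\le I(\Sigma;\Gamma)+I(\Sigma;X\mid\Gamma)\le I(\Sigma;\Gamma)+n\,\mathbb EK(\Sigma,\Gamma).$$
This is the upper bound. To prove (6), we construct a variable $U$ that has small entropy given either $\Sigma$ or $X$, and beyond which the data say little about the mean of $\Sigma$. The stopping argument is related to the pinning method of Montanari (2008).

*Step 1: construction.* Let $V\in\mathbb Z^N$ list the entries of $\sqrt n(\Sigma-I_p)$, rounded toward zero. It has at most $s$ nonzero coordinates, and Lemma 3 gives
$$\mathbb E|V-\mathbb E(V\mid X)|^2\le CsL. \tag{10}$$
Put $k=\lceil2L\rceil$, $A_0=\emptyset$ and $V^0=0$. Define recursively
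$$\mathcal F_i=\sigma(X,V^i),\qquad A_{i+1}=A_i\cup\{e:\mathbb P(V_e\ne0\mid\mathcal F_i)\ge1/k\},\qquad V^{i+1}=V1_{A_{i+1}}.$$
From $(X,V^i)$ one can compute $A_1,V^1,A_2,\dots,A_{i+1}$ in turn. So the $\mathcal F_i$ increase, and $A_{i+1}$ is $\mathcal F_i$-measurable. The inclusion probabilities sum to at most $s$, so $|A_i|\le iks$.

By the Cauchy–Schwarz inequality,
$$\mathbb E(V_e\mid\mathcal F_i)^2\le k^{-1}\mathbb E(V_e^2\mid\mathcal F_i)\qquad\text{for } e\notin A_{i+1}. \tag{11}$$
For $i=0$, this gives $\mathbb E(V_e^2\mid X)\le2\mathrm{Var}(V_e\mid X)$ off $A_1$. Hence $\mathbb E|V-V^1|^2\le CsL$ by (10).

The increments $V^{i+1}-V^i$ have disjoint supports. Some fixed $i\in\{1,\dots,k\}$ therefore has $\mathbb E|V^{i+1}-V^i|^2\le Cs$. Set $U=V^i$. By (11),
$$\mathbb E|\mathbb E(V\mid X,U)-U|^2\le\mathbb E|V^{i+1}-V^i|^2+k^{-1}\mathbb E|V-V^{i+1}|^2\le Cs.$$
Let $J$ be the support of $U$, and let $\Gamma=\mathbb E(\Sigma\mid U)$. The squared rounding error is at most $s$, so Jensen's inequality yields
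$$n\mathbb E\|\Gamma-\Sigma^J\|_F^2\le Cs,\quad n\mathbb E\|\mathbb E(\Sigma\mid X,U)-\Gamma\|_F^2\le Cs,\quad n\mathbb E\|\Sigma-\Gamma\|_F^2\le CsL. \tag{12}$$

*Step 2: entropies.* Given $\Sigma$, the vector $U$ is determined by a subset of $S(\Sigma)$. Hence
$$I(X;U\mid\Sigma)\le H(U\mid\Sigma)\le s. \tag{13}$$

Given $X$, we describe $U$ by reading the positions of $A_i$ in their order of entry, with ties broken in a fixed way. A decoder knows each position from $X$ and the preceding values. There are at most $k^2s$ positions, and marking those with $V_e\ne0$ costs at most $s\log(ek^2)$ nats.

For each marked position, encode $V_e-\lfloor\mathbb E(V_e\mid X)\rfloor$ in unary with a sign. There are at most $s$ such positions, so (10) and the Cauchy–Schwarz inequality bound the expected length by $Cs\sqrt L$. Thus
$$H(U\mid X)\le Cs\sqrt L. \tag{14}$$

*Step 3: the remaining information.* With $\Lambda=\log(dP_\Sigma/dP_\Gamma)(X)$,
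$$I(\Sigma;X\mid U)=I(X;U\mid\Sigma)+\mathbb E\Lambda-\mathbb E\,\mathrm{KL}(P_{X\mid U}\|P_\Gamma). \tag{15}$$
The density of $P_{X\mid\Sigma,U=u}$ with respect to $P_\Sigma$ is at most $1/\mathbb P(U=u\mid\Sigma)$. We may therefore apply Lemma 1 conditionally on $U$. After averaging with the Cauchy–Schwarz inequality, (12) and (13) bound the last expectation in (15) by $Cs\sqrt L$.

Fix $\Sigma$ and $\Gamma$, and let $\mu_j$ be the eigenvalues of $\Gamma^{-1}\Sigma$. For $0<t\le1$,
$$\log\int e^{-t\Lambda}dP_\Sigma=\frac n2\sum_j\big[t\log\mu_j-\log\{1+t(\mu_j-1)\}\big]\le-tnK(\Sigma,\Gamma)+Ct^2n\|\Sigma-\Gamma\|_F^2.$$
Apply the Donsker–Varadhan inequality conditionally on $(\Sigma,U)$. With (12) and (13), it gives
$$\mathbb E\Lambda\ge n\mathbb EK(\Sigma,\Gamma)-s/t-CtsL.$$
Taking $t=L^{-1/2}$ in (15), we obtain $I(\Sigma;X\mid U)\ge n\mathbb EK(\Sigma,\Gamma)-Cs\sqrt L$.

Finally,
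$$\mathcal I_n\ge I(\Sigma;U)+I(\Sigma;X\mid U)-H(U\mid X),$$
and $I(\Sigma;U)\ge\max\{I(\Sigma;\Gamma),H(J)-s\}$ by (13). Together with (14), this proves (6). ∎

We record one consequence for later use. Let $q(J_0)=\mathbb P\{J_0\subseteq S(\Sigma)\}$. Since $\mathbb P(J=J_0)\le q(J_0)$,
$$H(J)\ge-\mathbb E\log q(J). \tag{16}$$

### Proof of Theorem 4.2

Let $e_t=\mathbb E\|\hat\Sigma_t-\Sigma\|_F^2$. The chain rule gives
$$\mathcal I_{t+1}-\mathcal I_t=\kappa_t-\mathbb E\,\mathrm{KL}\big(P_{X_{t+1}\mid\mathbf X_t}\,\|\,N_p(0,\hat\Sigma_t)\big).$$
Apply Lemma 1 to the single observation $X_{t+1}$, conditionally on $\mathbf X_t$. It bounds the last expectation by $C\sqrt{e_t(e_t-e_{t+1})}$. By Lemma 3, the sum of these bounds over $n-h\le t<n$ is at most $C\sqrt h\,e_{n-h}\le Cs\sqrt L$. Since $\kappa_t$ is nonincreasing,
$$\mathcal I_{n+h}-\mathcal I_n\le h\kappa_n\le\mathcal I_n-\mathcal I_{n-h}+Cs\sqrt L.$$
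Theorem 4.1 now gives (7).

Under (A1), concavity makes the convergence locally uniform. Take $h=\lfloor\delta n\rfloor$ and $n'=n-h$. By (7), both $n\kappa_n/(sL)$ and $n\kappa_{n'}/(sL)$ approach $f'(1)$ as $p\to\infty$ and then $\delta\to0$.

Let $\Gamma$ be asymptotically optimal, and put $D=\mathbb EK(\Sigma,\Gamma)$. For $x$ on either side of $1$,
$$\mathcal R(xn)-\mathcal R(n)\le(x-1)nD+o(sL).$$
Therefore $nD/(sL)\to f'(1)$.

Put $\Sigma'=\mathbb E(\Sigma\mid\mathbf X_{n'},\Gamma)$ and $\kappa'=\mathbb EK(\Sigma,\Sigma')$. Predict the first $n'$ observations with $\Gamma$ and the others with $\Sigma'$. This gives
$$I(\Sigma;\Gamma)+nD-o(sL)\le\mathcal I_n\le I(\Sigma;\Gamma)+n'D+h\kappa'.$$
So $D-\kappa'=o(sL/n)$ for fixed $\delta$. By (4),
$$\mathbb EK(\Sigma',\Gamma)=D-\kappa',\qquad \mathbb EK(\Sigma',\hat\Sigma_{n'})=\kappa_{n'}-\kappa',\qquad \mathbb EK(\hat\Sigma_n,\hat\Sigma_{n'})=\kappa_{n'}-\kappa_n.$$
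All three, multiplied by $n/(sL)$, vanish as $p\to\infty$ and then $\delta\to0$. Now (3) and the triangle inequality give (8).

For the last assertion, redraw the pair $(\Gamma,J)$ of Theorem 4.1 from its conditional law given $\Sigma$. ∎

### Proof of Theorem 4.3

Let $\Sigma$ be a uniformly random relabelling of $\Sigma_0$. Equivariant estimators have constant risk over relabellings, and the posterior mean is equivariant. So $R^*(\Sigma_0)$ is the Frobenius Bayes risk of this prior. We take $s=(d+1)p$, so that $L\sim\log p$.

For a partition $\mathcal P$ of $\{1,\dots,p\}$, let $\Sigma^{\mathcal P}$ be the block diagonal part of $\Sigma$. Define
$$\Phi_p(y)=p^{-1}\min_{\mathcal P}\big\{p-|\mathcal P|+yK(\Sigma_0,\Sigma_0^{\mathcal P})\big\}.$$
We claim that whenever $n/\log p\to y\in(0,\infty)$,
$$\mathcal R(n)=p\log p\,\{\Phi_p(y)+o(1)\}. \tag{17}$$

*Lower bound.* Take $(\Gamma,J)$ from Theorem 4.1. Let $\mathcal P$ consist of the connected components of the graph $J$, including isolated vertices. At most $p^{|\mathcal P|}d^p$ bijections map $J$ into the graph of $\Sigma_0$: place one root of each component, and then follow a spanning forest. By (16),
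$$H(J)\ge\mathbb E(p-|\mathcal P|)\log p-Cp.$$
The matrix $\Sigma^J$ is block diagonal, so $\mathbb E\|\Gamma-\Gamma^{\mathcal P}\|_F^2\le\mathbb E\|\Gamma-\Sigma^J\|_F^2=o(p)$. Also, $\Sigma^{\mathcal P}$ minimizes $K(\Sigma,\cdot)$ among block diagonal matrices. By (3),
$$\mathbb EK(\Sigma,\Gamma)\ge\mathbb EK(\Sigma,\Gamma^{\mathcal P})-o(p)\ge\mathbb EK(\Sigma,\Sigma^{\mathcal P})-o(p).$$
Inserting both bounds in (6) proves the lower bound in (17).

*Upper bound.* Fix a minimizing $\mathcal P$, and round the entries of $\Sigma_0^{\mathcal P}$ toward zero with mesh $\eta$. Relabel the result together with $\Sigma_0$, and clip its eigenvalues to $[\epsilon,\epsilon^{-1}]$. This code is within $C\eta\sqrt p$ of the relabelled $\Sigma_0^{\mathcal P}$ in Frobenius norm.

The number of blocks with at most $1/\eta$ elements is some $a\ge|\mathcal P|-\eta p$. After rounding, these blocks fall into at most $C_\eta$ types. Blocks of the same type can be interchanged, so the code takes at most $p!\,C_\eta^p/a!$ values. Its entropy is therefore at most
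$$(p-|\mathcal P|+\eta p)\log p+C_\eta'p.$$
Letting $\eta\to0$ slowly proves (17), and shows that this code is asymptotically optimal.

*Conclusion.* The functions $\Phi_p$ are concave and uniformly Lipschitz. Every subsequence thus has a further subsequence along which they converge. At a differentiability point $y$ of the limit, (A1) holds for the sample size $\lceil y\log p\rceil$.

By Lemma 4 we may use the partition $\mathcal P_{1/y}$, for which $\|\Sigma_0-\Sigma_0^{\mathcal P_{1/y}}\|_F^2=b(1/y)$. By (8), the Frobenius Bayes risk at this sample size is $b(1/y)+o(p)$. Choose one such $y$ in $(\beta,1/\lambda_-)$ and another in $(1/\lambda_+,\beta)$. The result follows because the Bayes risk decreases with the sample size and $b$ is nondecreasing. ∎

### Proof of Theorem 4.4

There are $O(p)$ pairs at graph distance less than $m$, including the diagonal. Each contributes at most
$$(\mathbf S_{jk}-\sigma_{0,jk})^2+\sigma_{0,jk}^21\{(j,k)\text{ is discarded}\}$$
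to the loss. The first terms have total expectation $O(p/n)$. A given $\lambda_+$-strong set of size at most $m$ is accepted with probability $1-o(1)$, uniformly, by the law of large numbers. So these pairs contribute at most $b_m(\lambda_+)+o(p)$ to the risk.

Any other pair has $\sigma_{0,jk}=0$. It can be retained only through a set $B$ whose induced graph has $r\ge2$ components. There are $O(p^r)$ such sets. Let $\mathcal Q$ be the partition of $B$ into its components, which are independent.

The statistic $T_{\hat R}(\mathcal Q)$ is invariant under invertible linear maps within components. To find its law we may thus assume $\Sigma_{0,B}=I$. Hadamard's inequality then gives $T_{\hat R}(\mathcal Q)\le-\frac12\log\det\hat R_B$. By Gram–Schmidt orthogonalization, $\det\hat R_B$ is a product of independent $\mathrm{Beta}(\frac{n-i}2,\frac i2)$ variables, $1\le i<|B|$. Their moments of order $-tn/2$ are bounded for each fixed $t\in(0,1)$. Hence
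$$\mathbb P_0\{M_{\hat R}(B)>\lambda\}\le Ce^{-tn\lambda(r-1)}.$$
All fixed moments of $\mathbf S_{jk}$ are bounded. By Hölder's inequality, the contribution of these sets to the risk is at most
$$C\sum_{r=2}^mp^re^{-t^2n\lambda(r-1)}.$$
This is $o(p)$ once $t^2\beta\lambda>1$, which proves the first assertion.

Now assume (A3), and fix $\lambda_1\in(\lambda,\lambda_+)$. By the first assertion, it suffices to show $b_m(\lambda_1)\le b(\lambda_+)+\delta p$. We use the notation of Lemma 4.

Let $\mathcal Q$ be a partition into sets of size at most $m$ that cuts at most $\eta p$ edges. Let $\mathcal P_1$ be the partition of Lemma 4 for the matrix $\Sigma_0^{\mathcal Q}$ at level $\lambda_1$. A strong set for that matrix lies inside one part of $\mathcal Q$, so it is also strong for $\Sigma_0$. Thus
$$b_m(\lambda_1)\le\|\Sigma_0-\Sigma_0^{\mathcal P_1}\|_F^2.$$
By (3) and (22), replacing $\Sigma_0$ with $\Sigma_0^{\mathcal Q}$ changes each $\psi(\mathcal P)$ by at most $C\eta p$. So $\mathcal P_1$ minimizes $\psi(\mathcal P)-\lambda_1|\mathcal P|$ up to $C\eta p$.

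For each block of $\mathcal P_{\lambda_+}$ in turn, merge the current blocks that meet it, starting from $\mathcal P_1$. Call the result $\mathcal P'$. Lemma 4 gives
$$\psi(\mathcal P_1)-\psi(\mathcal P')\ge\lambda_+(|\mathcal P_1|-|\mathcal P'|).$$
Near optimality of $\mathcal P_1$ then gives $(1-\lambda_1/\lambda_+)\{\psi(\mathcal P_1)-\psi(\mathcal P')\}\le C\eta p$. Using (3) and (22) again,
$$\|\Sigma_0-\Sigma_0^{\mathcal P_1}\|_F^2=\|\Sigma_0-\Sigma_0^{\mathcal P'}\|_F^2+\|\Sigma_0^{\mathcal P'}-\Sigma_0^{\mathcal P_1}\|_F^2\le b(\lambda_+)+C\eta p.$$
This constant $C$ does not depend on $m$ or $\eta$. Taking $\eta$ small completes the proof. ∎

### Proof of Theorem 4.5

Here $s=pd$, $L\sim\log(p/d)$ and $n\sim2\beta dL$. Put
$$g(z)=\log z-z+1,\qquad \Psi(z)=g(z)+\tfrac12\mathbb E(z^2w^2-1/\beta)_+.$$
Differentiation shows that $g(z)+uz^2/2$ has the unique maximizer $\omega(u)$ on $[1,2]$, with value $\ell(u)$. Exchanging the maxima over $z$ and $\theta$ gives
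$$F(\beta)=\beta\Big\{\ell(v)-\max_{1\le z\le2}\Psi(z)\Big\}. \tag{18}$$
If $z_*$ maximizes $\Psi$, then $\theta_*=\beta^{-1/2}/z_*$ is optimal, and uniqueness forces $z_*=\omega(v_{\theta_*})$. We also use that $-\ell(u)$ is the integral of $\log(1+x)$ against the semicircle law of variance $u$. This is the scalar case of (20) below.

*Upper bound.* Start from $W^{(\theta)}$ and round the retained $w_{jk}$ with mesh $\eta$. Add $I_p$ and clip the eigenvalues to $[\epsilon,\epsilon^{-1}]$. By subadditivity, the entropy of this code is at most
$$\{\tfrac12\nu(|w|>\theta)+o(1)\}\,pdL+C_\eta pd.$$
The matrix $W^{(\theta)}$ is a sparse Wigner matrix of variance $v_\theta$. So $\Gamma_0=I_p+W^{(\theta)}$ lies in $\mathcal U(\epsilon)$ with probability tending to one, and $p^{-1}\log\det\Gamma_0\to-\ell(v_\theta)$.

Under the unconditioned law, the signs of the discarded entries are independent of $\Gamma_0$. On the event $\Gamma_0\in\mathcal U(\epsilon)$, the term $\mathrm{tr}\{\Gamma_0^{-1}(\Sigma-\Gamma_0)\}$ therefore has conditional mean zero and variance $O(p/d)$. Hence $2K(\Sigma,\Gamma_0)/p\to\ell(v)-\ell(v_\theta)$ in probability.

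Take $\theta=\theta_*$ and let $\eta\to0$ slowly. By (3) and bounded convergence, $\limsup\mathcal R(n)/(sL)\le F(\beta)$.

*Lower bound.* Take $(\Gamma,J)$ from the proof of Theorem 4.1. By (16),
$$H(J)\ge\mathbb E|J|\log(p/d)-o(1).$$
Since $\Gamma$ is a conditional expectation of $\Sigma$, we have $2\mathbb EK(\Sigma,\Gamma)=\mathbb E\log\det\Gamma-\mathbb E\log\det\Sigma$. So (6) gives
$$\frac{\mathcal I_n}{sL}\ge\beta\ell(v)-\beta\,\mathbb E\Big\{-\frac1p\log\det\Gamma-\frac{|J|}{\beta pd}\Big\}-o(1). \tag{19}$$
We have $\mathbb E\|\Gamma-\Sigma^J\|_F^2=o(p)$. By the Hoffman–Wielandt inequality and Lemma 2, the expression in braces equals, up to $o(1)$ in probability,
$$\frac1p\sum_jg(z_j)+\frac1{pd}\sum_{(j,k)\in J}\big(w_{jk}^2z_jz_k-1/\beta\big)$$
for some $z_j\in[1,2]$. Using $z_jz_k\le(z_j^2+z_k^2)/2$ and taking positive parts, we bound this by
$$\frac1p\sum_j\Big\{g(z_j)+\frac1{2d}\sum_{k\ne j}\xi_{jk}\big(w_{jk}^2z_j^2-1/\beta\big)_+\Big\}.$$
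Because $d/\log p\to\infty$, Bernstein's inequality and a grid on $[1,2]$ show that each summand is $\Psi(z_j)+o(1)$, uniformly in $j$ and $z_j$, with probability tending to one.

The expression in braces in (19) is bounded. Hence (18) gives $\liminf\mathcal I_n/(sL)\ge F(\beta)$.

It follows that $\mathcal R(xn)/(sL)\to F(x\beta)$, and that the code used for the upper bound is asymptotically optimal. The remaining claims follow from (8). ∎

## Appendix B. Entropy and spectral estimates

The first lemma adapts the semigroup proof of the HSI inequality of Ledoux, Nourdin and Peccati (2015). It allows the conditional law of the data to be distorted by selection.

**Lemma 1.** *Let $\Sigma\in\mathcal U(\epsilon)$ and $X\in\mathbb R^{np}$ be random, and put $\Gamma=\mathbb E\Sigma$. Suppose that for each $\Sigma$, the law $P_{X\mid\Sigma}$ has a bounded density with respect to $P_\Sigma$. Define*
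$$a=n\mathbb E\|\mathbb E(\Sigma\mid X)-\Gamma\|_F^2,\qquad b=n\mathbb E\|\Sigma-\Gamma\|_F^2,\qquad \chi=\mathbb E\,\mathrm{KL}(P_{X\mid\Sigma}\|P_\Sigma).$$
*Then $\mathrm{KL}(P_X\|P_\Gamma)\le C(\sqrt{ab}+\chi)$.*

**Proof.** Whitening changes only constants, so assume $\Gamma=I_p$. Matrices act on each of the $n$ blocks of a vector in $\mathbb R^{np}$. Let $Z$ be an independent standard normal vector, and put
$$\Delta=\Sigma-I_p,\quad \bar\Delta=\mathbb E(\Delta\mid X),\quad Y_t=e^{-t}X+\sqrt{1-e^{-2t}}\,Z,\quad \Sigma_t=I_p+e^{-2t}\Delta.$$
Define the relative scores
$$u_t=\nabla\log\frac{dP_{Y_t}}{dP_{I_p}}(Y_t),\qquad \rho_t=\nabla\log\frac{dP_{Y_t\mid\Sigma}}{dP_{\Sigma_t}}(Y_t).$$
When two laws evolve under this Ornstein–Uhlenbeck flow, their divergence decreases at a rate equal to their relative Fisher information (de Bruijn's identity). Thus
$$\mathrm{KL}(P_X\|P_{I_p})=\int_0^\infty\mathbb E|u_t|^2dt,\qquad\int_0^\infty\mathbb E|\rho_t|^2dt\le\chi.$$

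We bound $u_t$ in two ways. First, the score of a mixture is the conditional mean of the scores, so
$$u_t=\mathbb E\big(\rho_t+e^{-2t}\Sigma_t^{-1}\Delta Y_t\mid Y_t\big).$$
Talagrand's transportation inequality couples $X$, given $\Sigma$, to some $X'\sim P_\Sigma$ with $\mathbb E|X-X'|^2\le C\chi$. Hence $\mathbb E|\Delta Y_t|^2\le C(b+\chi)$.

Second, let $\zeta$ be a smooth vector field with compact support, evaluated at $Y_t$. Integration by parts, conditionally on $\Sigma$ for the second equality, gives
$$\mathbb E(u_t\cdot\zeta)=\mathbb E(Y_t\cdot\zeta-\mathrm{tr}\,\nabla\zeta)=\mathbb E(\Sigma_t\rho_t\cdot\zeta)+e^{-2t}\,\mathbb E\,\mathrm{tr}(\Delta\nabla\zeta).$$
Since $Y_t$ is independent of $\Sigma$ given $X$, we may replace $\Delta$ by $\bar\Delta$ in the last term. Integrating by parts in $Z$ then shows that
$$u_t=\mathbb E\Big(\Sigma_t\rho_t+\frac{e^{-2t}}{\sqrt{1-e^{-2t}}}\bar\Delta Z\,\Big|\,Y_t\Big),\qquad \mathbb E|\bar\Delta Z|^2=a.$$

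The two representations give
$$\mathbb E|u_t|^2\le C\,\mathbb E|\rho_t|^2+Ce^{-2t}\min\{a/t,\ b+\chi\}.$$
Bound the minimum by the geometric mean and integrate over $t$. The result follows because $a\le b$ implies $\sqrt{a(b+\chi)}\le2\sqrt{ab}+\chi$. ∎

The next lemma handles subgraphs that may depend on $W$ in any way. It is motivated by Augeri (2024), who showed that the large deviations of sparse Wigner spectra are described by quadratic vector equations. We give a direct proof of the uniform statement needed here.

Let $G=\{(j,k):j<k,\ \xi_{jk}=1\}$, and let $W_J$ be the symmetric restriction of $W$ to $J\subseteq G$. Let $\phi(x)$ be the logarithm of $1+x$ clipped to $[\epsilon,\epsilon^{-1}]$.

**Lemma 2.** *Under (A4), there are numbers $z_j=z_j(J)\in[1,2]$ such that, in probability,*
$$\max_{J\subseteq G}\ \frac1p\Big|\mathrm{tr}\,\phi(W_J)+\sum_jg(z_j)+\sum_{(j,k)\in J}W_{jk}^2z_jz_k\Big|\to0.$$

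**Proof.** We may use the unconditioned law. Fix $\bar v>v$ with $2\sqrt{\bar v}<1-\epsilon$. With probability tending to one, $|G|\le pd$ and $\max_j\sum_kW_{jk}^2\le\bar v$.

*Step 1: the vector equation.* Let $Q$ be the entrywise square of $W_J$. Let $z(x)$ be the power series solution of
$$z_j=1+xz_j(Qz)_j.$$
By induction, its $i$th coefficients lie in $[0,\mathrm{Cat}_i\bar v^i]$, where $\mathrm{Cat}_i$ is the Catalan number. So the series converges with $|z_j(x)|\le2$ for $|x|\le1$. We set $z_j=z_j(1)$ and write $p^{-1}\sum_jz_j(x)=\sum_ia_ix^i$.

The equation says that $z(x)$ is a stationary point of $\sum_jg(z_j)+\frac x2z^TQz$. Along $z(x)$, this expression therefore has derivative $\frac12z^TQz=\sum_j(z_j-1)/(2x)$. Integrating from $0$ to $1$,
$$\frac1p\Big\{\sum_jg(z_j)+\frac12z^TQz\Big\}=\sum_{i\ge1}\frac{a_i}{2i}. \tag{20}$$

*Step 2: no subgraph predicts the other edges.* Fix a purely imaginary $t$ with $|t|\le1/2$. Let $R^J=(I_p+tW_J)^{-1}$, so that $\|R^J\|\le1$. We claim that, in probability,
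$$\Xi:=\max_{J\subseteq G}\sum_{e\in G\setminus J}|R^J_e|=o(p\sqrt d). \tag{21}$$

Condition on all the weights $w_{jk}$. Fix $\delta>0$ and a set $J$, and condition also on $J\subseteq G$. At most $pd/\delta^2$ pairs outside $J$ have $|R^J_e|>\delta/\sqrt d$. Each belongs to $G$ independently with probability $d/p$. The probability that, for some $J\subseteq G$, at least $\delta^2pd$ of them belong to $G$ is therefore at most
$$\sum_J\Big(\frac dp\Big)^{|J|}\Big(\frac{ed}{\delta^4p}\Big)^{\delta^2pd}\le e^{pd/2}\Big(\frac{ed}{\delta^4p}\Big)^{\delta^2pd}\to0.$$
Outside this event, the Cauchy–Schwarz inequality gives $\Xi\le2\delta p\sqrt d$. This proves (21).

*Step 3: the resolvent solves the vector equation.* For $e=(j,k)\in J$, put
$$D_e^J=R^J_{jk}+tW_{jk}R^J_{jj}R^J_{kk}.$$
The resolvent identity gives
$$R^{J\setminus e}_{jk}=R^J_{jk}+tW_{jk}\big(R^J_{jj}R^{J\setminus e}_{kk}+R^J_{jk}R^{J\setminus e}_{jk}\big).$$
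Hence $|R_e^{J\setminus e}-D_e^J|\le Cd^{-1/2}(|R^J_e|+d^{-1/2})$, and so $\sum_{e\in J}|R_e^{J\setminus e}-D_e^J|^2\le Cp/d$.

Form $J'$ by deleting each edge of $J$ independently with probability $\eta\le1/2$. Let $\mathbb E'$ average over this deletion only. We have $\mathbb E'\|R^J-R^{J'}\|_F^2\le\eta p$. The bound on row sums then gives $\mathbb E'\sum_{e\in J'}|D_e^J-D_e^{J'}|^2\le C\eta p$.

The variable $y_e=R_e^{J'\setminus e}$ is independent of whether $e$ is deleted. Therefore
$$(1-\eta)\sum_{e\in J}\mathbb E'|y_e-D_e^J|^2=\mathbb E'\sum_{e\in J'}|y_e-D_e^J|^2\le Cp(\eta+1/d),$$
$$\eta\sum_{e\in J}\mathbb E'|y_e|=\mathbb E'\sum_{e\in J\setminus J'}|R_e^{J'}|\le\Xi.$$
It follows that $\sum_{e\in J}|D_e^J|\le\Xi/\eta+Cp\sqrt{d\eta+1}$. Since $\eta$ is arbitrary, this sum is $o(p\sqrt d)$, uniformly in $J$.

The diagonal of the identity $(I_p+tW_J)R^J=I_p$ now gives
$$\sum_j\Big|R^J_{jj}-1-t^2R^J_{jj}\sum_kQ_{jk}R^J_{kk}\Big|=o(p).$$
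On $\{\max_j|z_j|\le2\}$, the map $z\mapsto(1+t^2z_j(Qz)_j)_j$ has $\ell_1$ Lipschitz constant at most $4|t|^2\bar v<1$. Hence, uniformly in $J$,
$$p^{-1}\mathrm{tr}\,R^J=\sum_ia_it^{2i}+o(1).$$

*Step 4: conclusion.* Suppose the lemma fails. By a diagonal argument, there is a sequence of realizations $(W,J)$ on which its error stays bounded below, while the last display holds for every rational $|t|\le1/2$.

The spectral distributions of $W_J$ have bounded second moments. Pass to a subsequence along which they converge to a law $\mu$, and each $a_i$ converges to some $\bar a_i$. Then
$$\int(1+tx)^{-1}\mu(dx)=\sum_i\bar a_it^{2i}$$
for these $t$. The series has radius of convergence at least $1/(2\sqrt{\bar v})$. By analytic continuation and Stieltjes inversion, $\mu$ is supported on $[-2\sqrt{\bar v},2\sqrt{\bar v}]$. Its even moments are $\bar a_i$ and its odd moments vanish.

On that interval $\phi(x)=\log(1+x)$, so $-\int\phi\,d\mu=\sum_{i\ge1}\bar a_i/(2i)$. By (20) the error tends to zero, which is a contradiction. ∎

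## Appendix C. Auxiliary results

**Lemma 3.** *For every prior on $\mathcal U(s,\epsilon)$, we have $\mathbb E\|\hat\Sigma_n-\Sigma\|_F^2\le Cs\min(1,L/n)$.*

**Proof.** The estimator $I_p$ has loss at most $Cs$, so assume $n\ge L$. By Bernstein's inequality, $Z_e=\sqrt n(\mathbf S-\Sigma)_e$ satisfies $\mathbb P(|Z_e|>x\mid\Sigma)\le2e^{-cx\sqrt L}$ for $x\ge\sqrt L$.

Hard-threshold the entries of $\mathbf S-I_p$ at $C_1\sqrt{L/n}$, with $C_1$ large. Each position in $S(\Sigma)$ has risk at most $CL/n$. Each other position has risk at most $CLe^{-L}/n$. Since $Ne^{-L}\le s$, the total is at most $CsL/n$, and the posterior mean does at least as well. ∎

For a partition $\mathcal P$, put $\psi(\mathcal P)=\frac12\log\det\Sigma_0^{\mathcal P}$. If $\mathcal P$ refines $\mathcal P'$, then
$$\psi(\mathcal P)-\psi(\mathcal P')=K(\Sigma_0^{\mathcal P'},\Sigma_0^{\mathcal P}). \tag{22}$$
The following fact is due to Chan et al. (2016), building on Narayanan (1991). We include its short proof.

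**Lemma 4.** *If a $\lambda$-strong set meets $r\ge2$ blocks of $\mathcal P$, then merging these blocks lowers $\psi$ by more than $(r-1)\lambda$. The maximal $\lambda$-strong sets and the remaining singletons form a partition $\mathcal P_\lambda$, which minimizes $\psi(\mathcal P)-\lambda|\mathcal P|$.*

**Proof.** The decrease in $\psi$ is the divergence of the joint law of the $r$ blocks from the product of their laws. Restricting to the strong set can only reduce this divergence, and the restricted value exceeds $(r-1)\lambda$.

Now take a minimizer with the largest number of blocks. By the first part, every strong set lies within one block. Every block with at least two elements is strong, since otherwise it could be split without increasing the objective. ∎
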